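# Dose-specific sufficient dimension reduction for continuous treatment effects: minimax bounds and the gain from a rotating index

Claude

*Autonomous unpublished manuscript*

## Abstract

Sufficient dimension reduction for a continuous treatment usually asks one subspace to serve the assignment mechanism and the outcomes at all doses. We let the outcome regression have its own unknown $d$-dimensional index at each dose, and impose no index structure on the assignment. The target is the mean potential outcome at a given dose in a smoothly trimmed population. The index and the joint density of dose and covariates are assumed infinitely differentiable in the dose, and the density is bounded below. In the covariates, the link and the density have Hölder exponents $s\ge0$ and $\alpha>0$.

For a scalar dose and a $\gamma$-smooth effect function, the threshold on $s+\alpha$ for attaining the rate of a randomized trial is $d\gamma/(2\gamma+1)$, exactly as for a known joint subspace. If every direction of the index rotates with the dose, the threshold becomes $\min\{d\gamma/(2\gamma+1),(d-1)/2\}$. A rotating single index therefore permits the trial rate with any bounded measurable link and arbitrarily small $\alpha$. Below the threshold we prove a minimax lower bound, which is attained up to an arbitrarily small power of $n$ when $\alpha\ge\max(s,1/2)$. Vector doses are also covered.

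**Keywords:** Averaging lemma; Central mean subspace; Dose-response; Higher-order bias correction; Minimax rate

## 1. Introduction

In a randomized trial with a scalar dose, an effect function with $\gamma$ derivatives can be estimated at the rate $n^{-\gamma/(2\gamma+1)}$, however the outcome depends on the covariates. In an observational study, confounding must first be removed. The error of that step dominates when the covariates are numerous or act irregularly.

Existing methods control this error through smoothness or dimension reduction. Doubly robust smoothing [8] requires a product of two nuisance errors to be small. Bonvini and Kennedy [2] weaken this requirement in Hölder models by higher-order corrections, and leave a matching lower bound open. Kim and Wang [9] obtain optimal rates when the outcome regression lies in a reproducing kernel Hilbert space. Huang and Chan [6], extending [5], assume the joint model $(Y,T)\perp\!\!\!\perp X\mid B^\top X$ and estimate $B$ at the $n^{1/2}$-rate. Choi et al. [3] allow a nonlinear reduction, again common to all doses.

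For binary treatments, Luo et al. [11] use a separate reduction in each arm. In their discussion, Huang and Chan consider the continuous analogue, in which $E\{Y(t)\mid X\}$ depends only on $B_t^\top X$. They set it aside because $B_t$ is typically not $n^{1/2}$-estimable, and they ask how such models compare with the joint one.

We make this comparison in minimax terms, for a trimmed target, when the index and the assignment density vary smoothly with the dose. There are two findings. First, an unknown dose-specific index needs no more smoothness for the trial rate than a known joint subspace does. Second, *variation of the index can make the problem strictly easier*. Fine-scale features of the assignment confound only when they are aligned with the index, and a rotating index is aligned with each of them at few doses. For a fixed single index, the minimax exponent tends to zero with the smoothness in the covariates. For a rotating single index it stays at $\gamma/(2\gamma+1)$. To our knowledge, this effect has not been described before.

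Several ingredients are borrowed. The mechanism behind Lemma A.1 is that of velocity averaging in kinetic theory [4]. The bias corrections adapt the truncated higher-order expansions of Robins et al. [13]. The min–max combination of pairwise estimators appears in work on linear functionals over unions of convex sets [7]. The lower bound uses correlated perturbations as in [14]. Ours cannot be placed in disjoint cells, so we compare the mixtures through log-concavity of a posterior.

Section 2 presents the model, the estimator and the theorems. Section 3 compares the models, and Section 4 discusses limitations. All proofs are in the Appendix.

## 2. The proposed methodology

### 2.1. Dose-specific sufficient dimension reduction model

We observe $n$ independent copies of $(Y,T,X)$, where $T\in\mathbb R^q$, $X\in\mathbb R^p$ and $Y=Y(T)$. The dose of interest is $t=0$. Conditions are needed only on $\mathcal T\times\mathcal X$, where $\mathcal T=[-1,1]^q$ and $\mathcal X$ is bounded, open and convex.

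As is customary for partial means [12], we fix a trimming function $\chi\ge0$. It is infinitely differentiable, not identically zero, and compactly supported in $\mathcal X$. The treatment effect function is
$$\mu(t)=E\{\chi(X)Y(t)\}.$$
Division by $E\chi(X)$, which is $n^{1/2}$-estimable, gives the mean in the trimmed population.

For $a>0$, $\|\cdot\|_{C^a}$ is the Hölder norm based on derivatives of order less than $a$. For $a=0$ it is the supremum norm, with no continuity required. Fix $s\ge0$, $\alpha,\gamma>0$, integers $1\le d\le p$ and $0\le r\le q$, and constants $L_j\ge L\ge2\max(1,2^q|\mathcal X|,1/|\mathcal X|)$, $j\geq0$.

**Assumption 1 (Ignorability).** $Y(t)\perp\!\!\!\perp T\mid X$ for $t\in\mathcal T$.

**Assumption 2 (Positivity and smoothness).** $X$ has a density $f$ on $\mathcal X$ with $\|f\|_{C^\alpha}\le L$. The pair $(T,X)$ has a density $D\ge1/L$ on $\mathcal T\times\mathcal X$, and $\|\partial_t^\nu D(t,\cdot)\|_{C^\alpha}\le L_{|\nu|}$ for every $t$ and multi-index $\nu$.

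**Assumption 3 (Dose-specific index).** On $\mathcal T\times\mathcal X$,
$$m(t,x)=E(Y\mid T=t,X=x)=g(t,B_t^\top x),\tag{1}$$
where $B_t$ is $p\times d$ with orthonormal columns, $\|\partial_t^\nu B_t\|\le L_{|\nu|}$ for all $\nu$, and $g$ is measurable with $\sup_t\|g(t,\cdot)\|_{C^s(\mathbb R^d)}\le L$. Moreover, $\|\mu\|_{C^\gamma(\mathcal T)}\le L$, $E(Y^2\mid T,X)\ge1/L$ and $E(Y^4\mid T,X)\le L$.

**Assumption 4 (Rotation in $r$ coordinates).** Let $P_t=B_tB_t^\top$. If $t,t'\in\mathcal T$ agree in their last $q-r$ coordinates, then
$$|(I-P_{t'})\omega|\ge|t-t'|/L\quad\text{for every unit vector }\omega\in\operatorname{span}(B_t).$$

Under these assumptions $\mu(t)=\int\chi(x)m(t,x)f(x)\,dx$. Let $\mathcal P_r$ be the resulting class of laws of $(Y,T,X)$. Let $\mathcal B_r$ be the class of admissible curves $B$, assumed nonempty.

Assumption 4 is vacuous for $r=0$. For general $r$ and $p\ge(r+1)d$, an example with suitable constants is $B_t\propto E_0+t_1E_1+\dots+t_rE_r$, where the $E_j$ are mutually orthogonal $p\times d$ frames. No signal-strength condition is imposed, so $B_t$ need not be identifiable.

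The results are expressed through
$$\beta=s+\alpha,\qquad\beta_r=\max\Big\{\beta,\ \frac{\gamma(2\beta+r)}{2\gamma+r}\Big\},\qquad\rho_r=\min\Big\{\frac{\gamma}{2\gamma+q},\ \Big(1+\frac q{2\gamma}+\frac d{2\beta_r}\Big)^{-1}\Big\}.\tag{2}$$

The effective smoothness $\beta_r$ arises as follows. A Fourier component of $D$ at frequency $\xi$ interacts with $m(t,\cdot)$ only when $\xi$ is within a bounded distance of $\operatorname{span}(B_t)$. In a dose window of width $h$, this happens on a fraction $O\{(1+h|\xi|)^{-r}\}$ of the doses. The bias from frequencies above $\lambda$ should thus be of order $\lambda^{-\beta}(1+h\lambda)^{-r/2}$. For every $\rho>0$,
$$\lambda^{-\beta}(1+h\lambda)^{-r/2}\asymp n^{-\rho}\quad\text{when }h=n^{-\rho/\gamma},\ \lambda=n^{\rho/\beta_r}.\tag{3}$$
Indeed, if $r=0$ or $\beta\ge\gamma$, then $\beta_r=\beta$ and $(1+h\lambda)^r\asymp1$. Otherwise $h\lambda\ge1$, and (3) follows by substitution.

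### 2.2. Estimation of the treatment effect function

We start from crude inverse probability weights and repeatedly correct their imbalance along two candidate indices at once. The correction is valid if either candidate is right. A min–max over pairs then removes the need to estimate $B_t$.

**Tuning parameters.** Take $0<\epsilon<1/\{4(p+q+2)\}$ and put
$$b=n^{-\epsilon},\quad\alpha_0=\alpha\wedge1,\quad\kappa=b^{\alpha_0},\quad J=\lceil1/(\epsilon\alpha_0)\rceil,\quad N=\lfloor n/\ln^4n\rfloor.$$
Let $n^{-1/q}\le h\le b^3$ and $\mathcal T_h=[-h,h]^q$. Let $K$ and $H$ be bounded kernels on $[-1,1]^q$ with integral one, whose moments of positive order vanish up to orders $\lceil\gamma\rceil-1$ and $J$, respectively. Write $K_h=h^{-q}K(\cdot/h)$, and similarly $H_b$.

Let $l_*$ be the largest integer with $2^{l_*d}\le Nb^{p+q}\kappa^2$. Given an integer $0\le u\le l_*$, let $\mathcal W$ be the set of words $\mathbf l=(l_1,\dots,l_k)$ of nonnegative integers such that
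$$0\le k\le J,\qquad\sum_j(l_j-l_*)_+\le u.$$
Finally, let $\mathcal N$ be a maximal $n^{-3/\alpha_0}$-separated subset of $\mathcal B_r$ for the supremum distance on $\mathcal T_h$.

**Smoothing operators.** Fix a smooth radial $\varphi:\mathbb R^p\to[0,1]$, equal to one for $|\xi|\le1$ and zero for $|\xi|\ge2$. All operators act on $x$, with $t$ fixed. For $l\ge0$, let $S_l$ multiply the Fourier transform by $\varphi(2^{-l}b\xi)$. Set
$$S_{-1}=0,\qquad\Delta_l=S_l-S_{l-1},\qquad Q_l=I-S_l.$$
Let $\Pi^B$ have the multiplier $\varphi\{b(I-P_t)\xi\}$, so that it smooths only orthogonally to $\operatorname{span}(B_t)$. For a pair $B,B'\in\mathcal N$, define
$$\Pi=I-(I-\Pi^B)(I-\Pi^{B'}),\qquad A_l(\delta,v)=\Delta_l\Pi(v\,Q_{l-1}\delta)+Q_l\Pi(v\,\Delta_l\delta).$$
If $\delta$ is a finite signed measure and $v$ is bounded and continuous, then $A_l(\delta,v)$ is a bounded continuous function.

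Fix also a smooth $\zeta:\mathbb R^p\to[0,1]$, compactly supported in $\mathcal X$ and equal to one near the support of $\chi$.

*Step 1.* Set aside one pilot block and $\lceil\ln^2n\rceil$ groups of $J+1$ blocks, each block of size $N$. Let $\mathbb P_0$ denote the average over the remaining $n-o(n)$ observations.

*Step 2.* On the pilot block, compute histogram estimates $\tilde f(x)$ and $\tilde D(x)$ of $f(x)$ and $D(0,x)$, using cubes of side $b$. Truncate them so that $\tilde f\le L$ and $\tilde D\ge1/L$. Mollify $1/\tilde D$ and $\tilde f/\tilde D$ at bandwidth $b$ with a smooth compactly supported probability density. Call the first result $\hat a$, and let $\hat w$ be $\chi$ times the second.

*Step 3.* Within a group, let $\mathbb P_k$ average over block $k$, and let $[X]$ be the unit mass at $X$. Form the signed measures
$$\hat\delta_1=\mathbb P_1\big(\{\chi(X)-H_b(T-t)\hat w(X)\}[X]\big),$$
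$$\hat\delta_k=\zeta\,dx-\mathbb P_k\big(H_b(T-t)\zeta(X)\hat a(X)[X]\big),\qquad2\le k\le J.$$
For each pair $B,B'$, set $\hat v_\emptyset=1$ and $\hat v_{(l_1,\dots,l_k)}=A_{l_k}(\hat\delta_k,\hat v_{(l_1,\dots,l_{k-1})})$. Compute
$$Z(B,B')=\mathbb P_{J+1}\Big\{K_h(T)\zeta(X)\hat a(X)Y\sum_{\mathbf l\in\mathcal W\setminus\{\emptyset\}}\hat v_{\mathbf l}(T,X)\Big\}.$$

*Step 4.* With $\bar Z(B,B')$ the median over the groups, return
$$\hat\mu=\mathbb P_0\{K_h(T)\hat w(X)Y\}+\min_{B\in\mathcal N}\max_{B'\in\mathcal N}\bar Z(B,B').$$

The benchmark is the weighting estimator available in a trial, where the assignment density $\pi(t\mid x)=D(t,x)/f(x)$ is known:
$$\tilde\mu=\frac1n\sum_{i=1}^n\frac{K_h(T_i)\chi(X_i)Y_i}{\pi(T_i\mid X_i)},\qquad E\tilde\mu=\mu_h:=\int K_h\mu=\mu(0)+O(h^\gamma).$$

**Proposition 1.** *Let $G(l)=(1+h2^l)^{-r/2}$ and suppose that $(s\vee r/2)\,u\le\alpha l_*$. Uniformly over $\mathcal P_r$,*
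$$\hat\mu-\tilde\mu=o_p\{(nh^q)^{-1/2}\}+O_p\Big[(\ln n)^{J+2}\Big\{\frac{\kappa\,2^{ud/2}}{(nh^q)^{1/2}}+2^{-\beta(l_*+u)}G(l_*+u)\Big\}\Big].$$

Here and below, $s\vee r/2$ means $\max(s,r/2)$.

### 2.3. Rates of convergence

**Theorem 1.** *Suppose that $\beta_r>d\gamma/(2\gamma+q)$. Take $u=0$, $h=n^{-1/(2\gamma+q)+o(1)}$ and $\epsilon$ sufficiently small. Let $\hat\sigma^2=\mathbb P_0[\{K_h(T)\hat w(X)Y\}^2]$. Then, uniformly over $\mathcal P_r$,*
$$\hat\mu=\tilde\mu+o_p\{(nh^q)^{-1/2}\},\qquad n^{1/2}(\hat\mu-\mu_h)/\hat\sigma\rightsquigarrow N(0,1).$$
*For $h=n^{-1/(2\gamma+q)}$ this gives $\hat\mu-\mu(0)=O_p\{n^{-\gamma/(2\gamma+q)}\}$. If instead $nh^{2\gamma+q}\to0$, the normal limit holds with $\mu(0)$ in place of $\mu_h$.*

**Theorem 2.** *Suppose that $\beta_r\le d\gamma/(2\gamma+q)$, and put $\theta=1-\rho_r(2\gamma+q)/\gamma\in[0,1)$. Assume that*
$$\alpha\ge\theta\,(s\vee r/2).\tag{4}$$
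*Given $\eta>0$, take $h=n^{-\rho_r/\gamma}$, $u=\lfloor\theta l_*\rfloor$ and $\epsilon$ sufficiently small. Then $\hat\mu-\mu(0)=O_p(n^{-\rho_r+\eta})$ uniformly over $\mathcal P_r$.*

The lower bound needs no condition like (4), and it holds even when the index is known.

**Theorem 3.** *Let $B\in\mathcal B_r$ depend only on the first $r$ coordinates of $t$, and let $\mathcal P_r(B)$ consist of the laws in $\mathcal P_r$ with this index. For every $\eta>0$,*
$$\liminf_{n\to\infty}\ \inf_{\check\mu}\ \sup_{\mathcal P_r(B)}\Pr\{|\check\mu-\mu(0)|\ge n^{-\rho_r-\eta}\}\ge\frac12,$$
*where the infimum is over all estimators. For $r=0$, the supremum may be restricted to laws with $(Y,T)\perp\!\!\!\perp X\mid B^\top X$.*

Such a curve is obtained from any member of $\mathcal B_r$ by freezing its last $q-r$ arguments. Hence $\rho_r$ is the minimax exponent of $\mathcal P_r$ whenever Theorem 1 or Theorem 2 applies, and in particular whenever $\alpha\ge s\vee r/2$.

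## 3. Comparison of dimension reduction models

Call $\beta^*$ the *threshold* of a model if the trial rate $n^{-\gamma/(2\gamma+q)}$ is uniformly attainable for $s+\alpha>\beta^*$ and unattainable for $s+\alpha<\beta^*$. Theorems 1 and 3 and formula (2) give the following.

**Corollary 1.** *Under Assumptions 1–3:*

*(i) The dose-specific model $\mathcal P_0$ has threshold $d\gamma/(2\gamma+q)$. So does its submodel in which $(Y,T)\perp\!\!\!\perp X\mid B^\top X$ for a known constant $B$.*

*(ii) The fully rotating model $\mathcal P_q$ has threshold $\min\{d\gamma/(2\gamma+q),(d-q)/2\}$. If $d\le q$, Theorem 1 applies for all $s\ge0$ and $\alpha>0$.*

**Remark 1.** Take $q=d=1$, $\gamma=2$, $s=0$ and $\alpha=1/20$. The minimax exponent is $4/45$ for a known fixed index and $2/5$ for an unknown rotating index.

**Remark 2.** Let $X$, $\varepsilon_1$ and $\varepsilon_2$ be independent and standard normal, and consider
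$$T=\psi(X)+\varepsilon_1,\qquad Y(t)=g(X_1\cos t+X_2\sin t)+\varepsilon_2.$$
Here $g$ is bounded and measurable, and $\psi$ is Hölder continuous of any positive order. The joint central subspace can be all of $\mathbb R^p$. Rotating the integration variable shows that $\mu$ is infinitely differentiable. With suitable constants, Theorem 1 therefore applies for every $\gamma$.

**Remark 3.** The fixed-index rate degenerates as $\beta\to0$ even if the link is smooth in the dose. The construction in Section A.4, run with $r=0$, $h=1$ and $\lambda=n^{2/(2\beta+d)}$, uses only laws that are smooth in $t$. It gives the lower bound $n^{-2\beta/(2\beta+d)-\eta}$, whose exponent is familiar from [14].

## 4. Discussion

Under the conditions studied here, estimability of the index does not determine how well the effect function can be estimated. The rate depends on how long the index stays aligned with a given feature of the assignment, and this is longest for a constant index. The argument relies on Assumption 2, which prevents those features from following the index as the dose changes.

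The results have several limitations. They concern a trimmed target at one dose, and the estimator uses the parameters of the class. Only finitely many derivatives in $t$ enter the proofs, but their number grows as $\epsilon$ decreases. The net $\mathcal N$ has polynomial size of high degree, so the procedure establishes attainability and is not yet a practical algorithm. We do not claim that its asymptotic variance is minimal.

One case remains open. Below the threshold, when (4) fails, we have not shown that the lower bound of Theorem 3 is attained. The location of the threshold does not depend on (4).

## Appendix

Constants $C,c>0$ may depend on the class, on $\epsilon$ and $\eta$, and on the fixed auxiliary functions. They do not depend on $n$, the law, the candidate curves or the levels $l$. Throughout, $n$ is large.

### A.1. Preliminaries and an averaging lemma

In Sections A.1 and A.2, $t\in\mathcal T_h$, and $\langle\cdot,\cdot\rangle$ and the $L^1$, $L^2$, $L^\infty$ norms refer to $x\in\mathbb R^p$. We extend $m$ to $\mathbb R^p$ by (1) and write
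$$\|F\|_h^2=(2h)^{-q}\int_{\mathcal T_h}\|F(t,\cdot)\|_2^2\,dt.$$

Each of $\Pi^B$, $\Pi$, $\Delta_l$ and $Q_l$ is convolution with an even signed measure. Its total variation is at most $C$, and is $O(1/n)$ outside any fixed ball about zero. In particular, these operators are symmetric and commute. We write $|\Delta_l|$ and $|Q_l|$ for the absolute values of the kernels.

Let $\check\varphi$ be the inverse Fourier transform of $\varphi$. The kernel of $\Pi^B$ is the image of $\check\varphi(y)dy$ under $y\mapsto b(I-P_t)y$. The image $\varpi^B$ of $|\check\varphi(y)|dy$ lives on a subspace of dimension $p-d$, where its density is at most $Cb^{d-p}$. The integral of $|\Delta_l|$ over any translate of that subspace is at most $C(2^l/b)^d$. The kernel of $\Pi$ is dominated by $\varpi=\varpi^B+\varpi^{B'}+\varpi^B*\varpi^{B'}$. Using $\|\cdot\|_2^2\le\|\cdot\|_1\|\cdot\|_\infty$, we get
$$\big\|\varpi*|\Delta_l|\big\|_2^2\le Cb^{-p}2^{ld}.\tag{A.1}$$

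By Hoeffding's inequality, with probability tending to one, all histogram cell frequencies near the support of $\zeta$ are within $b^{p+q+1}$ of their means. We condition on a pilot block with this property. Then $\hat aD=1+O(\kappa)$ on the support of $\zeta$, and $\hat w=\chi/\pi+O(\kappa)$. Also, $\|\hat a\|_{C^a}+\|\hat w\|_{C^a}\le C_ab^{-a}$ for each $a\ge0$.

Put $\bar D(t,x)=\int H_b(t'-t)D(t',x)\,dt'$, so that $\bar D=D+O(b^J)=D+O(1/n)$. The means of the $\hat\delta_k$ have densities
$$\delta_1=\chi f-\hat w\bar D,\qquad\delta_k=\zeta(1-\hat a\bar D)\quad(k\ge2).$$
We use the second formula for $k=J+1$ as well. These functions are supported in $\mathcal X$ and satisfy
$$\|\delta_k\|_\infty\le C\kappa,\qquad\|\delta_k\|_{C^{\alpha_0}}\le C/\kappa,\qquad\|\Delta_i\partial_t^\nu\delta_k\|_\infty+\|\Delta_i\partial_t^\nu\delta_k\|_2\le C_\nu2^{-\alpha i}.\tag{A.2}$$
The last bound is immediate for $i=0$. For $i\ge1$, the kernel of $\Delta_i$ has scale $b2^{-i}$ and all its moments vanish, while $\|\partial_t^\nu\delta_k\|_{C^\alpha}\le C_\nu b^{-\alpha}$. Taylor's formula and bounded support give the claim. In the same way,
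$$\|Q_lm\|_\infty\le C2^{-sl}.\tag{A.3}$$

The next lemma shows that the gain from rotation survives repeated corrections.

**Lemma A.1.** *Let $1\le k\le J$ and $i_1,\dots,i_k\ge0$. Define $\Theta_0=1$ and $\Theta_j=M_j\Pi(\Theta_{j-1}\Delta_{i_j}\delta_j)$, where each $M_j$ is the identity, some $\Delta_l$ or some $Q_l$. Then*
$$\|\Theta_k\|_h\le C2^{-\alpha(i_1+\dots+i_k)}\,G(\max_ji_j).$$

*Proof.* Put $\bar\imath_0=0$, $\bar\imath_j=\max(i_1,\dots,i_j)$, and
$$\tau_j=\frac h{1+h2^{\bar\imath_j}},\qquad c_j=2^{-\alpha(i_1+\dots+i_j)},\qquad F_j=\Theta_{j-1}\Delta_{i_j}\delta_j.$$
The Fourier transforms of $F_j$ and $\Theta_j$ are supported in $\{b|\xi|\le j2^{\bar\imath_j+1}\}$. We prove by induction on $j\ge1$ that, for all $\nu$,
$$\tau_j^{|\nu|}\|\partial_t^\nu\Theta_j\|_h\le C_\nu c_j(\tau_j/h)^{r/2}.\tag{A.4}$$
The lemma is the case $j=k$, $\nu=0$.

First, for all $\nu$,
$$\tau_{j-1}^{|\nu|}\|\partial_t^\nu F_j\|_h\le C_\nu c_j(\tau_{j-1}/h)^{r/2}.\tag{A.5}$$
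For $j=1$ this is the $L^2$ bound in (A.2). For $j>1$ it follows from the induction hypothesis, Leibniz's rule and the $L^\infty$ bound in (A.2).

Let $\sigma(t,\xi)$ be the multiplier of $M_j\Pi$. On the Fourier support of $F_j$,
$$|\partial_t^\nu\sigma|\le C_\nu(1+b|\xi|)^{|\nu|}\le C_\nu\tau_j^{-|\nu|}.$$
Suppose that $r=0$ or $2^{i_j}\le16j2^{\bar\imath_{j-1}}$. Then $\tau_j\le\tau_{j-1}$ and $\tau_j^r\ge c\tau_{j-1}^r$, so (A.4) follows from (A.5) by Leibniz's rule and Plancherel's theorem.

In the remaining case $i_j=\bar\imath_j\ge5$, and on the Fourier support of $F_j$,
$$b|\xi|\ge2^{i_j-1}-(j-1)2^{\bar\imath_{j-1}+1}\ge2^{i_j-2}.$$
Fix such a $\xi$ and the last $q-r$ coordinates of $t$. Write $\bar t$ for the first $r$ coordinates, and put $\omega=\xi/|\xi|$ and $\varrho=2^{3-i_j}\le1/4$.

The multiplier and its $t$-derivatives vanish unless $|(I-P_t)\omega|\le\varrho$ for one of the two curves. If this holds at $t$ and $t'$ for the same curve, then $|P_t\omega|\ge1/2$ and $|(I-P_{t'})P_t\omega|\le2\varrho$. Assumption 4 gives $|t-t'|\le4L\varrho$. Hence the relevant values of $\bar t\in[-h,h]^r$ form a set of measure at most $C(h\wedge2^{-i_j})^r\le C\tau_j^r$.

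Sobolev's inequality on cubes of side $\tau_{j-1}$ gives, for smooth $\Phi$ on $[-h,h]^r$,
$$\sup|\Phi|^2\le C\tau_{j-1}^{-r}\sum_{|\nu'|\le r}\tau_{j-1}^{2|\nu'|}\int|\partial^{\nu'}\Phi|^2\,d\bar t.$$
Apply this to the Fourier transform of $F_j$ at $\xi$ and to its $t$-derivatives. Integrate over the relevant $\bar t$, then over $\xi$ and the other coordinates. With Leibniz's rule, this yields
$$\tau_j^{|\nu|}\|\partial_t^\nu\Theta_j\|_h\le C_\nu\Big(\frac{\tau_j}{\tau_{j-1}}\Big)^{r/2}\max_{|\nu'|\le|\nu|+r}\tau_{j-1}^{|\nu'|}\|\partial_t^{\nu'}F_j\|_h.$$
Now (A.5) gives (A.4). $\square$

### A.2. Proof of Proposition 1

*Proof.* Let $B^0$ be the true curve, and let $B^*\in\mathcal N$ be within $n^{-3/\alpha_0}$ of it on $\mathcal T_h$. Consider a pair $(B,B')$ containing $B^*$. Since $\Pi$ is symmetric in the pair, we may take $B=B^*$. Note that $|\mathcal W|\le C\ln^Jn$.

**Bias.** By independence of the blocks, $v_{\mathbf l}=E\hat v_{\mathbf l}$ obeys the recursion of Step 3 with $\delta_k$ in place of $\hat\delta_k$. For a word of length $k$, (A.2) gives
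$$\|v_{\mathbf l}\|_\infty\le C\kappa^k,\qquad\|v_{\mathbf l}\|_{C^{\alpha_0}}\le C\kappa^{-k}.$$

We also use a localization property. The support of $\delta_1$ is at a fixed positive distance from $\{\zeta\ne1\}$. Any function obtained from $\delta_1$ by boundedly many of our convolutions and bounded multiplications therefore has $L^1$ norm $O(1/n)$ on $\{\zeta\ne1\}$.

Let $v=\sum_{\mathbf l\ne\emptyset}v_{\mathbf l}$ and $z_0=\mu_h-E\{K_h(T)\hat w(X)Y\}$. Replacing $D$ by $\bar D$ and $\zeta v$ by $v$, we obtain
$$\begin{aligned}z_0-EZ&=\int K_h(t)\,\langle m,\chi f-(\hat w+\zeta\hat av)D\rangle\,dt\\&=\int K_h(t)\,\langle m,\delta_1+\delta_2v-v\rangle\,dt+O(|\mathcal W|/n).\end{aligned}$$

For a word of length $k$, put
$$F_{\mathbf l}=v_{\mathbf l}\delta_{k+1},\qquad\ell=\ell(\mathbf l)=l_*+u-\sum_j(l_j-l_*)_+.$$
If $k<J$, its one-letter extensions in $\mathcal W$ are exactly $(\mathbf l,l)$ with $0\le l\le\ell$. Since
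$$A_l(\delta,v)=Q_{l-1}\Pi(vQ_{l-1}\delta)-Q_l\Pi(vQ_l\delta),$$
the sum over these extensions telescopes. Thus
$$\delta_1+\delta_2v-v=\sum_{\mathbf l:\,k=J}F_{\mathbf l}+\sum_{\mathbf l:\,k<J}(I-\Pi)F_{\mathbf l}+\sum_{\mathbf l:\,k<J}Q_\ell\Pi(v_{\mathbf l}Q_\ell\delta_{k+1}).\tag{A.6}$$

Each term of the first sum contributes $O(\kappa^J)=O(1/n)$.

For the second sum, (1) implies $\Pi^{B^0}m=m$. As the operators commute,
$$\langle m,(I-\Pi)F_{\mathbf l}\rangle=\big\langle(I-\Pi^{B'})m,(\Pi^{B^0}-\Pi^{B^*})F_{\mathbf l}\big\rangle.$$
The function $F_{\mathbf l}$ is supported in $\mathcal X$, and $\|F_{\mathbf l}\|_{C^{\alpha_0}}\le C\kappa^{-J}\le Cn^2$. The two smoothers average translates of $F_{\mathbf l}$ against $\check\varphi(y)dy$, with shifts that differ by at most $Cn^{-3/\alpha_0}|y|$. Hence $\|(\Pi^{B^0}-\Pi^{B^*})F_{\mathbf l}\|_1=O(1/n)$, and each term again contributes $O(1/n)$.

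For the third sum, expand each $Q_{l-1}\delta_j$ as $\sum_{i\ge l}\Delta_i\delta_j$. Then $\Pi(v_{\mathbf l}Q_\ell\delta_{k+1})$ becomes a sum of functions $\Theta_{k+1}$ as in Lemma A.1, with $i_j\ge l_j$ and $i_{k+1}>\ell$. Each index vector occurs at most $2^k$ times. Sum the geometric series, move the outer $Q_\ell$ onto $m$, and use (A.3). Localization converts the $L^2$ bound into an $L^1$ bound. The contribution of $\mathbf l$ is therefore at most
$$C2^{-s\ell-\alpha(\ell+\sum_jl_j)}\,G\{\max(\ell,l_1,\dots,l_k)\}+C/n.\tag{A.7}$$

Let $e=\ell-l_*$, and let $e_1,\dots,e_{k'}$ be the positive values among the $l_j-l_*$. Then $e+\sum e_j=u$. Put $\bar e=\max(e,e_1,\dots,e_{k'})$. The first term of (A.7) is at most $C2^{-\beta(l_*+u)}G(l_*+u)\,2^{\Omega}$, where
$$\Omega=s(u-e)+\tfrac r2(u-\bar e)-\alpha k'l_*.$$

- If $k'=0$, then $e=\bar e=u$ and $\Omega=0$.
- If $k'=1$, then $u-e=e_1$ and $u-\bar e\le e$, so $\Omega\le(s\vee r/2)u-\alpha l_*\le0$.
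- If $k'\ge2$, then $\Omega\le2(s\vee r/2)u-2\alpha l_*\le0$.

We conclude that
$$|z_0-EZ|\le C|\mathcal W|\{2^{-\beta(l_*+u)}G(l_*+u)+1/n\}.\tag{A.8}$$

**Variance.** Write $\|\hat v\|_*^2=\sup_{t,x}E\hat v^2(t,x)$. For a fixed bounded function $\psi$,
$$\operatorname{var}\Big(\int\psi\,d\hat\delta_k\Big)\le\frac C{Nb^q}\int_{\mathcal X}\psi^2.\tag{A.9}$$
Let $\mathbf l=(\mathbf l',l)$ have length $k$, and split
$$\hat v_{\mathbf l}=A_l(\delta_k,\hat v_{\mathbf l'})+A_l(\hat\delta_k-\delta_k,\hat v_{\mathbf l'}).\tag{A.10}$$
By Minkowski's inequality, the first term has $*$-norm at most $C\kappa\|\hat v_{\mathbf l'}\|_*$. At a point $x$, the second equals $\int\psi_x\,d(\hat\delta_k-\delta_k)$, where $\psi_x(y)=A_l([y],\hat v_{\mathbf l'})(x)$ is independent of block $k$. Minkowski's inequality also gives
$$\{E\psi_x^2(y)\}^{1/2}\le\|\hat v_{\mathbf l'}\|_*\,\big\{(|Q_{l-1}|+|Q_l|)*\varpi*|\Delta_l|\big\}(x-y).\tag{A.11}$$
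By (A.1) and (A.9), the second term has squared $*$-norm at most
$$\frac{C2^{ld}}{Nb^{p+q}}\|\hat v_{\mathbf l'}\|_*^2\le C\kappa^22^{(l-l_*)d}\|\hat v_{\mathbf l'}\|_*^2.$$
Iteration and the definition of $\mathcal W$ yield
$$\|\hat v_{\mathbf l}\|_*\le C\kappa^k2^{ud/2}.\tag{A.12}$$

Next, for nonrandom $F$,
$$\operatorname{sd}\langle F,\hat v_{\mathbf l}\rangle\le C(\|F\|_1+\|F\|_\infty)\,2^{ud/2}(Nb^q)^{-1/2}.\tag{A.13}$$
This follows by induction on $k$, the case $k=0$ being trivial. Paired with $F$, the first term of (A.10) is $\langle F',\hat v_{\mathbf l'}\rangle$ for a nonrandom $F'$ whose two norms are at most $C$ times those of $F$. The second is $\int\psi\,d(\hat\delta_k-\delta_k)$ with $\psi=\int F(x)\psi_x\,dx$. By (A.11), $E\psi^2(y)\le C\|F\|_\infty^2\|\hat v_{\mathbf l'}\|_*^2$, so (A.9) and (A.12) complete the induction.

Now condition $Z$ on the first $J$ blocks of its group. By (A.12), the expected conditional variance is at most $C|\mathcal W|^2\kappa^22^{ud}/(Nh^q)$. The conditional mean is
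$$\int K_h(t)\sum_{\mathbf l\ne\emptyset}\langle\zeta\hat amD,\hat v_{\mathbf l}\rangle\,dt.$$
Its variance obeys the same bound, by (A.13) and $h^q\le\kappa^2b^q$. Hence
$$\operatorname{sd}(Z)\le C(\ln n)^{J+2}\kappa\,2^{ud/2}(nh^q)^{-1/2}.\tag{A.14}$$

**Combining the candidates.** Since $h\le n^{-3\epsilon}$, every curve in $\mathcal B_r$ is within $n^{-3/\alpha_0}/4$, on $\mathcal T_h$, of a Taylor polynomial of fixed degree with bounded coefficients. Therefore $|\mathcal N|\le n^C$.

By the inequalities of Chebyshev and Hoeffding, $|\bar Z-EZ|\le2\operatorname{sd}(Z)$ except with probability $\exp(-\ln^2n/8)$. Let $\mathcal R$ be the bound (A.8) plus twice the bound (A.14). With probability tending to one, $|\bar Z-z_0|\le\mathcal R$ for all pairs containing $B^*$. On this event,
$$z_0-\mathcal R\le\min_B\bar Z(B,B^*)\le\min_B\max_{B'}\bar Z(B,B')\le\max_{B'}\bar Z(B^*,B')\le z_0+\mathcal R.$$
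Thus
$$\hat\mu-\mu_h=(\mathbb P_0-E)\{K_h(T)\hat w(X)Y\}+O_p(\mathcal R).$$
In the centered average, replacing $\hat w$ by $\chi/\pi$ costs $O_p\{\kappa(nh^q)^{-1/2}\}$. Restoring the $o(n)$ omitted observations costs $o_p\{(nh^q)^{-1/2}\}$. The result is $\tilde\mu-\mu_h$. Finally, the term $1/n$ in (A.8) is absorbed by (A.14). $\square$

### A.3. Proofs of Theorems 1 and 2

In both proofs we use $n^{1-(p+q+3)\epsilon}\le2^{l_*d}\le n$. For small $\epsilon$, the stated bandwidths satisfy $n^{-1/q}\le h\le b^3$.

*Proof of Theorem 1.* Put $\rho=\gamma/(2\gamma+q)$ and $\lambda=n^{\rho/\beta_r}$. The hypothesis says that $\rho/\beta_r<1/d$. For small $\epsilon$ we thus have $2^{l_*}\ge n^c\lambda$ for some $c>0$. By (3),
$$2^{-\beta l_*}G(l_*)\le n^{-\rho-c\beta+o(1)},$$
whereas $(nh^q)^{-1/2}=n^{-\rho+o(1)}$. Since $\kappa$ is a negative power of $n$, Proposition 1 gives the expansion.

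The summands of $\tilde\mu$ have bounded mean, second moment of exact order $h^{-q}$, and fourth moment $O(h^{-3q})$. As $nh^q\to\infty$, Lyapunov's theorem applies uniformly. The same moment bounds and $\hat w=\chi/\pi+O(\kappa)$ show that $\hat\sigma^2/\{n\operatorname{var}(\tilde\mu)\}\to1$ in probability. The remaining claims follow from $\mu_h-\mu(0)=O(h^\gamma)$. $\square$

*Proof of Theorem 2.* Condition (4) permits the use of Proposition 1. With $\lambda=n^{\rho_r/\beta_r}$, the definitions give
$$\lambda^d=n^{1+\theta},\qquad2^{ud/2}(nh^q)^{-1/2}\le n^{\theta/2}(nh^q)^{-1/2}=n^{-\rho_r}.$$
Also $2^{l_*+u}\ge\lambda n^{-2(p+q+3)\epsilon}/2$. By (3),
$$2^{-\beta(l_*+u)}G(l_*+u)\le Cn^{-\rho_r+(p+q+3)(2\beta+r)\epsilon}.$$
Finally, $\tilde\mu-\mu(0)=O_p\{h^\gamma+(nh^q)^{-1/2}\}=O_p(n^{-\rho_r})$. Taking $\epsilon$ small finishes the proof. $\square$

### A.4. Proof of Theorem 3

We use a standard concentration inequality [1, 10]. Suppose that $z$ has a density proportional to $e^{-|z|^2/2}$ times a log-concave function. If $F$ is $a$-Lipschitz on the support of $z$, then
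$$E\exp\{F(z)-EF(z)\}\le e^{a^2/2}.\tag{A.15}$$
In this section, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\mathbb Q)$ for a probability measure $\mathbb Q$.

**Lemma A.2.** *Let $\Lambda$ be a standard Gaussian law conditioned on a convex set $\mathcal C$. For $z\in\mathcal C$, let $\Phi_z$ and $\Psi_z$ have $\mathbb Q$-mean zero and be bounded by $1/4$. Suppose that $\Phi_z$ is linear in $z$, and that*
$$\|\Phi_z\|\vee\|\Psi_z\|\le\varrho,\qquad\|\Psi_z-\Psi_{z'}\|\le a|z-z'|.$$
*All these objects may depend on $n$. If $na\varrho\to0$ and $n\|E_\Lambda\Psi_z\|^2\to0$, then the total variation distance between*
$$\int\{(1+\Phi_z)\mathbb Q\}^{\otimes n}d\Lambda\quad\text{and}\quad\int\{(1+\Phi_z+\Psi_z)\mathbb Q\}^{\otimes n}d\Lambda$$
*tends to zero.*

*Proof.* Draw $z\sim\Lambda$ and a first sample of size $n$ from $(1+2\Phi_z)\mathbb Q$. Draw a second sample of size $n$, either from $\mathbb Q$ or from $(1+2\Psi_z)\mathbb Q$. Choosing between the two $i$th observations by a fair coin, for each $i$, produces the two mixtures. It therefore suffices to compare the two laws of the second sample given the first.

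Let $\Lambda'$ be the posterior of $z$ given the first sample. The likelihood is a product of positive affine functions of $z$, so it is log-concave. Hence (A.15) holds for both $\Lambda$ and $\Lambda'$.

The expectation of $\mathrm{KL}(\Lambda'\|\Lambda)$ is the mutual information between $z$ and the first sample. It is at most $nE_\Lambda\mathrm{KL}\{(1+2\Phi_z)\mathbb Q\,\|\,\mathbb Q\}\le4n\varrho^2$. For $\|F\|=1$ and $c>0$, the variational formula for entropy and (A.15) give
$$c\,\langle E_{\Lambda'}\Psi_z-E_\Lambda\Psi_z,F\rangle\le\mathrm{KL}(\Lambda'\|\Lambda)+c^2a^2/2.$$
Optimizing yields $\|E_{\Lambda'}\Psi_z-E_\Lambda\Psi_z\|^2\le2a^2\mathrm{KL}(\Lambda'\|\Lambda)$. Therefore $nE\|E_{\Lambda'}\Psi_z\|^2\to0$.

Let $z,z'$ be independent draws from $\Lambda'$. One plus the conditional chi-squared divergence of the second sample from $\mathbb Q^{\otimes n}$ equals
$$E(1+4\langle\Psi_z,\Psi_{z'}\rangle)^n\le Ee^{4n\langle\Psi_z,\Psi_{z'}\rangle}\le\exp\big(4n\|E_{\Lambda'}\Psi_z\|^2+16n^2a^2\varrho^2\big).$$
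The last step applies (A.15) in $z$ and then in $z'$. The right side tends to one in probability. The conditional total variation distance is bounded and tends to zero in probability, so its mean tends to zero. $\square$

*Proof of Theorem 3.* Under $\mathbb Q$, let $Y$, $T$ and $X$ be independent and uniform on $\{-1,1\}$, $\mathcal T$ and $\mathcal X$. Fix a smooth $\phi$, compactly supported in $(-1,1)^q$, with $\phi(0)=1$. We treat the two exponents in (2) separately, using the reduction to testing between two mixtures [15].

For the first exponent, take $h=n^{-1/(2\gamma+q)}$ and compare $\mathbb Q$ with $\{1+y\,n^{-\eta/2}h^\gamma\phi(t/h)\}\mathbb Q$. Both laws lie in the model, with $(Y,T)$ independent of $X$. The chi-squared divergence of the samples is $O(n^{-\eta})$, and the values of $\mu(0)$ differ by $cn^{-\eta/2}h^\gamma$. This proves the bound with exponent $\gamma/(2\gamma+q)$.

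Now let $\rho$ be the second exponent in (2). Put
$$h=n^{-\rho/\gamma},\qquad\lambda=n^{\rho/\beta_r},\qquad M_0=(1+h\lambda)^r,\qquad\iota=\eta/(r+4).$$
By (3) and the definition of $\rho$,
$$\lambda^{-\beta}M_0^{-1/2}\asymp n^{-\rho}=h^\gamma,\qquad\frac{n^2\lambda^{-2\beta}h^q}{M_0\lambda^d}\asymp1.\tag{A.16}$$

**Two correlated fields.** Write $\bar t=(t_1,\dots,t_r)$, and let $d\bar t$ now denote the uniform probability on $[-h,h]^r$. For $r=0$ this is a one-point space. Divide it into $M=\lceil h\lambda n^\iota\rceil^r$ equal cubes, so that $cM_0\le M\le Cn^{r\iota}M_0$.

Let $(e_k)$ be an orthonormal basis of the piecewise polynomials of degree at most $\lceil1/\iota\rceil$, and let $\mathcal E$ be the orthogonal projection onto them. By scaling, $\sum_ke_k^2\le CM$ and $\mathcal E$ has norm at most $C$ on $L^\infty$.

Let $\Xi=\mathbb Z^d\cap[\lambda,2\lambda]^d$. Let $(\psi_j)$ list the functions $|\Xi|^{-1/2}\cos(\xi^\top\mathbf u)$ and $|\Xi|^{-1/2}\sin(\xi^\top\mathbf u)$ for $\xi\in\Xi$. Then $\sum_j\psi_j^2=1$. Define
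$$U_z(\bar t,\mathbf u)=\sum_{j,k}z_{jk}e_k(\bar t)\psi_j(\mathbf u),\qquad V_z(x)=\int U_z(\bar t,B_{\bar t}^\top x)\,d\bar t.$$
For standard Gaussian $z$ and $x\in\mathcal X$,
$$E\{U_z(\bar t,B_{\bar t}^\top x)V_z(x)\}=\sum_j\psi_j(B_{\bar t}^\top x)\,\mathcal E\{\psi_j(B_\cdot^\top x)\}(\bar t)=1+O(1/n).\tag{A.17}$$
Indeed, each $\bar t$-derivative of $\psi_j(B_{\bar t}^\top x)$ costs a factor $C\lambda$, while the cubes have side at most $2n^{-\iota}/\lambda$. So $\mathcal E$ reproduces this function to within $C|\Xi|^{-1/2}/n$.

Let $\mathcal C$ be the set of $z$ such that, for $|\nu|\le\lceil s\vee\alpha\rceil$,
$$\sup_{\bar t,\mathbf u}|\partial_{\mathbf u}^\nu U_z|\le M^{1/2}\lambda^{|\nu|}\ln n,\qquad\sup_{\mathcal X}|\partial_x^\nu V_z|\le\lambda^{|\nu|}\ln n.$$
It is convex and symmetric. The pointwise variances of these derivatives are at most $CM\lambda^{2|\nu|}$ and, by Bessel's inequality, $C\lambda^{2|\nu|}$.

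The vector $z$ has polynomial dimension, and $U_z$ is periodic in $\mathbf u$. When $|z|\le n^C$, the fields and their derivatives have polynomial Lipschitz constants on each cube. Gaussian tail bounds on a grid of polynomial size thus give $\Pr(z\notin\mathcal C)=O(n^{-A})$ for every $A$. Let $\Lambda$ be the Gaussian law conditioned on $\mathcal C$.

**Two norm bounds.** For all $z$,
$$\int\!\!\int_{\mathcal X}U_z^2(\bar t,B_{\bar t}^\top x)\,dx\,d\bar t\le\frac{C|z|^2}{\lambda^d},\qquad\int_{\mathcal X}V_z^2\,dx\le\frac{C|z|^2}{M_0\lambda^d}.\tag{A.18}$$
The first follows from orthogonality, since $B_{\bar t}^\top X$ has a bounded density on a bounded set.

For the second, write
$$V_z(x)=|\Xi|^{-1/2}\operatorname{Re}\int\sum_\xi c_\xi(\bar t)e^{i(B_{\bar t}\xi)^\top x}\,d\bar t,\qquad\int\sum_\xi|c_\xi|^2\,d\bar t=|z|^2.$$
Majorize the indicator of $\mathcal X$ by an integrable function whose Fourier transform is supported in the unit ball. Expanding the square gives a quadratic form with a bounded kernel, which vanishes unless $|B_{\bar t}\xi-B_{\bar t'}\xi'|\le1$.

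Given $(\bar t,\xi)$, this inequality implies $|(I-P_{\bar t'})B_{\bar t}\xi|\le1$. By Assumption 4, $|\bar t-\bar t'|\le L/\lambda$, so $\bar t'$ lies in a set of probability at most $C/M_0$. For each such $\bar t'$, at most $C$ values of $\xi'$ qualify. Schur's test gives the second bound.

**The hypotheses.** Put
$$a_1=n^{-\iota}\lambda^{-s},\qquad a_2=n^{-\iota}\lambda^{-\alpha},\qquad\Gamma=a_1a_2M^{-1/2},\qquad\vartheta(t)=1-3t_1^2,$$
so that $\int_{\mathcal T}\vartheta=0$. Let $\bar U_z(\bar t)=\int\chi(x)U_z(\bar t,B_{\bar t}^\top x)\,dx\big/\int\chi$, and define
$$m_z=a_1M^{-1/2}\phi(t/h)\{U_z(\bar t,B_{\bar t}^\top x)-\bar U_z(\bar t)\},$$
$$\pi_z=a_2\vartheta(t)V_z(x),\qquad m_*=\Gamma\phi(t/h)\vartheta(t).$$
Consider three densities with respect to $\mathbb Q$: the functions $1+\pi_z$ and $1+ym_z$, and
$$(1+\pi_z)\{1+y(m_z-m_*)\}=1+\pi_z+ym_z+W_z,\qquad W_z=y(m_z\pi_z-m_*-m_*\pi_z).$$
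Under each of them $X$ is uniform. The first two have $\mu\equiv0$, and the third has $\mu(t)=-m_*(t)E\chi(X)$. By (A.16),
$$cn^{-\rho-\eta/2}\le\Gamma\le Cn^{-2\iota}h^\gamma.$$

Uniformly in $z\in\mathcal C$ and $t$, the following norms tend to zero: the $C^s$ norm of the links, the $C^\gamma$ norm of $\mu$, and the $C^\alpha$ norms of $\pi_z$ and its $t$-derivatives. Only finitely many of those derivatives are nonzero. All three laws therefore belong to $\mathcal P_r(B)$. For $r=0$, their densities depend on $x$ only through $B^\top x$, so they also satisfy the joint model.

**Comparison of the mixtures.** By symmetry, $E_\Lambda m_z=E_\Lambda\pi_z=0$. The Fourier transform of $\chi$ decays faster than any power, so the Gaussian second moment of $\bar U_z$ is $O(n^{-A})$ for every $A$. By the Cauchy–Schwarz inequality, (A.17) remains valid after subtracting $\bar U_z$ and conditioning on $\mathcal C$. Hence $\|E_\Lambda W_z\|=O(1/n)$.

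Put $c_1=a_1h^{q/2}$, $c_2=a_2$ and $\Sigma=M_0\lambda^d$. The definition of $\mathcal C$ and (A.18) give the following bounds on $\mathcal C$, up to constants.

| Function | Norm in $L^2(\mathbb Q)$ | Lipschitz constant in $z$ |
|---|---|---|
| $ym_z$ | $c_1\ln n$ | $c_1\Sigma^{-1/2}$ |
| $\pi_z$ | $c_2\ln n$ | $c_2\Sigma^{-1/2}$ |
| $W_z$ | $c_1c_2\ln^2n$ | $c_1c_2\Sigma^{-1/2}\ln n$ |

For the last row, use $m_z\pi_z-m_{z'}\pi_{z'}=m_{z-z'}\pi_z+m_{z'}\pi_{z-z'}$ and the fact that $W_z$ vanishes for $t\notin[-h,h]^q$.

If $c_2\ge c_1$, take $\Phi_z=\pi_z$ and $\Psi_z=ym_z+W_z$. Otherwise take $\Phi_z=ym_z$ and $\Psi_z=\pi_z+W_z$. In either case these functions have mean zero and tend to zero uniformly. Lemma A.2 applies with $\varrho=C(c_1\vee c_2)\ln n$ and $a=C(c_1\wedge c_2)\Sigma^{-1/2}$, because (A.16) gives
$$n^2a^2\varrho^2\le Cn^{-4\iota}\ln^2n\to0.$$

We have two mixtures of laws in the model whose total variation distance tends to zero. The value $\mu(0)$ is constant on each, and the two values differ by $\Gamma E\chi(X)>2n^{-\rho-\eta}$. Every estimator therefore errs by at least $n^{-\rho-\eta}$, with probability at least $1/2-o(1)$, under one of them. $\square$
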